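\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qp}{\mathcal{Q}_+}

\begin{document}
\title{Reconstruction of Sparse Nonnegative Networks from Random Trajectories without Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An undirected linear network can be reconstructed from one state trajectory if the initial state excites all of its modes. This is impossible when the state matrix has a repeated eigenvalue. We show that, for connected networks with nonnegative weights and exact measurements of all nodes, delocalization of the eigenvectors can take the place of this observability condition. Consider a consensus network with $n$ nodes and degeneracy $d$, and let $\rho$ be the largest squared entry of a unit eigenvector of a repeated eigenvalue. We prove that $O(1+\rho d\log n)$ trajectories with independent standard Gaussian initial states determine the network with high probability, as the only solution of a constrained Lyapunov equation. We also prove that this order is optimal in the worst case, for $d\ge3$ and large $n\ge d^4$. In particular, one such trajectory suffices for large square grids with unit weights, for which observability requires at least $\sqrt n-1$ trajectories. With $\rho$ normalized by the Perron vector, the upper bound also covers adjacency dynamics.
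\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsensus} protocols and diffusion processes obey a differential equation $\dot x=Xx$ in which the symmetric matrix $X$ encodes a weighted graph. When this graph is unknown, one would like to recover it by watching the network relax from an initial state $x_0$.

Van Waarde, Tesi and Camlibel \cite{WTC} proved that such a trajectory determines $X$ within a given class if and only if a Lyapunov equation, formed from the data, has exactly one solution in that class \cite[Thm.~7]{WTC}. They give one general condition on $X$ and $x_0$ alone that guarantees this uniqueness, namely observability of $(x_0^\top,X)$ \cite[Thm.~5]{WTC}. It is necessary if the weights are unrestricted \cite[Thm.~6]{WTC}, but a four-node example shows that it is not necessary for Laplacian or adjacency matrices. This leaves open how much the sign constraints achieve in general. The question matters, because a single repeated eigenvalue destroys observability for every $x_0$, and networks as simple as square grids have many.

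Related work falls into two groups. The first concerns identifiability of linear systems. An unconstrained state matrix is identifiable from one trajectory exactly when $x_0$ lies in no proper invariant subspace \cite{Stanhope,Qiu}. Casolo \emph{et al.} \cite{Casolo} show that sufficiently sparse random matrices often violate this for all $x_0$. Ulusarslan \emph{et al.} \cite{Ulusarslan} describe what survives in that case: the restriction of the dynamics to the excited subspace. Other results assume a known graph \cite{WTC2} or external inputs \cite{WTC3}.

The second group uses sparsity or signs. Sparse nonnegative solutions of underdetermined systems are often unique \cite{DT}, a fact applied in \cite{Sardellitti} to Laplacians of which some eigenvectors are known. Compressive topology identification is studied in \cite{Sanandaji}. Li, Werner and Low \cite{LWL} bound the number of independent Gaussian probes needed to recover a sparse symmetric matrix. These results do not provide a guarantee for one free response, whose samples are strongly dependent and are generated by the unknown matrix itself.

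This note makes three contributions, all for connected networks with nonnegative weights and exact measurements of every node. First, we replace observability by a condition on the repeated eigenvalues only. If $d$ is the degeneracy of the graph and $\rho_k$ measures the localization of the eigenspaces of dimension greater than $k$, then $k$ trajectories with independent standard Gaussian initial states determine $X$ with probability at least
\[
1-4n^3\exp\Big(-\frac{k}{600(d+1)\rho_k}\Big).
\]
For one trajectory and a vertex-transitive network of bounded degree, the admissible eigenvalue multiplicity thus rises from $1$ to order $n/\log n$. Second, we show that the resulting order $1+\rho d\log n$ for the number of Gaussian trajectories is optimal in the worst case, including the logarithm, for $d\ge3$ and large $n\ge d^4$. Third, we show that reconstruction needs only linear programming, with no knowledge of $d$ or $\rho_k$.

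The proof of the upper bound constructs a dual certificate. In compressed sensing, bounds of order $d\log n$ are commonly obtained from the golfing scheme \cite{Gross,CP}, which splits the measurements into independent batches that are each isotropic in expectation. Here every eigenspace supplies one vector per trajectory, and only the sum over all eigenspaces is isotropic. We therefore build the certificate by a martingale recursion, which is the main new tool of the note.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} states the problem. The upper and lower bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:alg} treats the computation of $X$, Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write $e_i$ for the standard basis vectors, $\one$ for the all-ones vector and $\one_A$ for the indicator vector of a set $A$. The Euclidean and induced norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. All projectors are orthogonal, and logarithms are natural. For a symmetric matrix $X$, the projector onto the eigenspace of $\lambda$ is $\Pi_\lambda$.

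\subsection{Preliminaries on graph theory}
Let $G$ be a simple undirected graph on $\{1,\dots,n\}$. It has \emph{degeneracy} at most $d$ if its nodes can be ordered so that each has at most $d$ neighbors later in the order. The degeneracy never exceeds the maximum degree. It is $1$ for trees and at most $5$ for planar graphs.

As in \cite{WTC}, $\mathcal Q(G)$ is the set of real symmetric matrices whose nonzero off-diagonal entries are exactly at the edges of $G$. Let $\Qp(G)$ consist of those in which these entries are positive. The class $\Qp(G)$ contains the weighted adjacency matrices $\mathcal A(G)$, which have zero diagonal, and the negated Laplacians $-\mathcal L(G)$, which have zero row sums. For any such class $\mathcal K$, we let $\im\mathcal K$ be the union of $\mathcal K(G)$ over all graphs on $n$ nodes.

If $G$ is connected and $X\in\Qp(G)$, then by the Perron--Frobenius theorem the largest eigenvalue of $X$ is simple and has a positive eigenvector $\phi$. We scale it so that $\max_i\phi_i=1$. For a \emph{consensus network}, that is, $X\in-\mathcal L(G)$, we have $\phi=\one$.

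\subsection{Preliminaries on layered networks}
Let $F$ be a weighted graph with Laplacian $L_F$, and let $L_\ell$ be the unweighted Laplacian of the path on $\ell$ nodes. The \emph{$\ell$-layer network} over $F$ is the consensus network
\begin{equation}\label{eq:layer}
X=-(L_F\otimes I+I\otimes L_\ell).
\end{equation}

\begin{proposition}\label{prop:layer}
If $F$ has degeneracy at most $d_F$, then the graph of \eqref{eq:layer} has degeneracy at most $d_F+1$. Moreover, $(\Pi_\lambda)_{ii}\le2/\ell$ for every eigenvalue $\lambda$ and every node $i$.
\end{proposition}
\begin{IEEEproof}
For the first claim, order the nodes layer by layer. The matrix $L_\ell$ has the distinct eigenvalues $\theta_p=2-2\cos(\pi p/\ell)$, $0\le p<\ell$, and its unit eigenvectors $\psi_p$ are sampled cosines with entries at most $\sqrt{2/\ell}$ in modulus. If $\Pi^F_\mu$ are the eigenprojectors of $L_F$, then
\[
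\Pi_\lambda=\sum_{\mu+\theta_p=-\lambda}\Pi^F_\mu\otimes\psi_p\psi_p^\top .
\]
Each $\mu$ occurs at most once in this sum, and $\sum_\mu\Pi_\mu^F=I$.
\end{IEEEproof}

\subsection{Preliminaries on martingales}
Let $Z_0=0,Z_1,\dots,Z_q$ be a martingale in a Euclidean space, with increments $\Delta_t$ and conditional expectations $\E_t$. Pinelis \cite[Thm.~3.1]{Pinelis} proved that if $\theta>0$ and $\sum_t\E_{t-1}(e^{\theta\|\Delta_t\|}-1-\theta\|\Delta_t\|)\le\beta$ almost surely, then $\Pr(\max_t\|Z_t\|\ge1)\le2e^{\beta-\theta}$. Suppose that, almost surely,
\begin{equation}\label{eq:mom}
\sum_t\E_{t-1}\|\Delta_t\|^r\le\frac{r!}{2}\,\sigma^2\Gamma^{r-2},\qquad r=2,3,\dots
\end{equation}
For $\theta=1/(\sigma^2+\Gamma)$, summing the exponential series shows that $\beta=\theta/2$ is admissible. Hence
\begin{equation}\label{eq:bern}
\Pr\big(\max_t\|Z_t\|\ge1\big)\le2\exp\Big(-\frac1{2(\sigma^2+\Gamma)}\Big).
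\end{equation}

\section{Problem formulation}\label{sec:problem}
An unknown matrix $X\in\im\mathcal K$ generates the trajectories
\begin{equation}\label{eq:sys}
\dot x^l(t)=Xx^l(t),\quad x^l(0)=x_0^l,\quad l=1,\dots,k,
\end{equation}
which are measured exactly on $[0,T]$ for some $T>0$. The case $k=1$ is the setting of \cite{WTC} and our main interest.

\begin{dfn}
The network reconstruction problem is \emph{solvable in $\mathcal K$} if $X$ is the only matrix in $\im\mathcal K$ that generates these $k$ trajectories.
\end{dfn}

From the data we form
\begin{align*}
P&:=\sum_l\int_0^Tx^l(t)x^l(t)^\top dt,\\
Q&:=\sum_l\big(x^l(T)x^l(T)^\top-x_0^l(x_0^l)^\top\big).
\end{align*}
The next proposition is Theorem 7 and Proposition 8 of \cite{WTC}, restated for $k$ trajectories.

\begin{proposition}\label{prop:lyap}
We have
\begin{equation}\label{eq:imP}
\im P=\spn\{\Pi_\lambda x_0^l\mid\lambda\text{ an eigenvalue},\ 1\le l\le k\}.
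\end{equation}
For a symmetric matrix $S$ the following are equivalent: (a) $S$ generates the measured trajectories; (b) $(S-X)P=0$; (c) $SP+PS=Q$.
\end{proposition}
\begin{IEEEproof}
The kernel of $P$ consists of the vectors orthogonal to every $x^l(t)=\sum_\lambda e^{\lambda t}\Pi_\lambda x_0^l$ on $[0,T]$. This gives the equivalence of (a) and (b). It also gives \eqref{eq:imP}, since distinct exponentials are linearly independent. Integrating the derivative of $x^l(x^l)^\top$ yields $XP+PX=Q$. Thus (c) reads $DP+PD=0$ with $D=S-X$, which follows from (b). Conversely, it implies $\tr(DPD)=0$, and so $DP=0$.
\end{IEEEproof}

If $0\ne v\in\ker P$, then $X+vv^\top$ satisfies (b). Solvability in $\mathcal Q$ therefore requires $P$ to be nonsingular, and by \eqref{eq:imP} this requires $k$ to be at least the largest eigenvalue multiplicity. We ask how far sign constraints lower this number.

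\begin{problem}\label{problem}
Let $X\in\Qp(G)$, and let the initial states be random. Determine how many trajectories make the problem solvable, and in particular when one is enough.
\end{problem}

\section{Main results: solvability without observability}\label{sec:upper}

\subsection{A delocalization condition}
For a connected graph $G$ and $X\in\Qp(G)$, define
\begin{equation}\label{eq:rho}
\rho_k(X):=\max\Big\{\frac{(\Pi_\lambda)_{ii}}{\phi_i^2}\;\Big|\;\rank\Pi_\lambda>k,\ 1\le i\le n\Big\},
\end{equation}
with $\rho_k(X):=0$ if no multiplicity exceeds $k$. Note that $(\Pi_\lambda)_{ii}$ is the maximum of $v_i^2$ over the unit eigenvectors $v$ of $\lambda$. For a consensus network, $\rho_1(X)\le1$ is therefore the largest squared entry of a unit eigenvector of a repeated eigenvalue. Eigenvectors of simple eigenvalues may be arbitrarily localized.

\begin{theorem}\label{thm:main}
Let $G$ be a connected graph with $n$ nodes and degeneracy at most $d$, and let $X\in\Qp(G)$. Let $x_0^1,\dots,x_0^k$ be independent standard Gaussian vectors. With probability at least
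\begin{equation}\label{eq:prob}
1-4n^3\exp\Big(-\frac{k}{600(d+1)\rho_k(X)}\Big),
\end{equation}
read as $1$ if $\rho_k(X)=0$, the matrix $X$ is the only solution of
\begin{equation}\label{eq:cle}
SP+PS=Q,\quad S=S^\top,\quad S_{ij}\ge0\ \text{ for }i\ne j.
\end{equation}
On this event, the problem is solvable in $\Qp$, and hence in $-\mathcal L$ or $\mathcal A$ if $X$ belongs to that class.
\end{theorem}

The competing matrices in \eqref{eq:cle} may have any graph and any diagonal. For $k=1$, the case $\rho_1(X)=0$ is that of a simple spectrum, in which observability holds almost surely. The theorem replaces this requirement by
\[
\rho_1(X)\le\frac{1}{600(d+1)\log(4n^3/\delta)},
\]
where $\delta$ is the permitted probability of failure.

We prepare the proof with two propositions. The first is deterministic. It combines the usual certificate for nonnegative solutions \cite{DT} with the use of symmetry to recover dense rows from sparse ones, an idea that also appears in \cite{LWL}.

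\begin{proposition}\label{prop:peel}
Let $X\in\Qp(G)$, and let $\Omega_i$ consist of node $i$ and its neighbors $j>i$. Suppose that for every $i$:
\begin{enumerate}
\item[(i)] every vector in $\R^{\Omega_i}$ is the restriction of a vector in $\im P$;
\item[(ii)] some $h\in\im P$ is zero on $\Omega_i$ and positive outside $\Omega_i$.
\end{enumerate}
Then $X$ is the only solution of \eqref{eq:cle}.
\end{proposition}
\begin{IEEEproof}
Let $S$ be a solution and put $D=S-X$. Then $DP=0$, and $D_{ij}\ge0$ for distinct nonadjacent $i,j$. Assume that the rows of $D$ before row $i$ vanish. By symmetry, $D_{ij}=0$ for $j<i$. With $h$ as in (ii),
\[
0=(Dh)_i=\sum_{j>i,\ j\notin\Omega_i}D_{ij}h_j .
\]
All terms are nonnegative, so row $i$ is supported on $\Omega_i$. It is orthogonal to $\im P$, and thus vanishes by (i). Induction gives $D=0$.
\end{IEEEproof}

\subsection{Interpolation from a random subspace}
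The second proposition supplies the vectors required in (i) and (ii).

\begin{proposition}\label{prop:interp}
Let $\Pi_0,\Pi_1,\dots,\Pi_q$ be projectors on $\R^N$ with mutually orthogonal images and sum $I$. Let $g$ be a standard Gaussian vector, and put $y_t:=\Pi_tg$ and
\[
\mathcal Y:=\im\Pi_0+\spn\{y_1,\dots,y_q\}.
\]
Fix a projector $J$, a vector $b$, vectors $a_1,\dots,a_p\in\ker J$ and $0<\varepsilon\le1/100$. Assume that, for $1\le t\le q$ and all $j$,
\begin{equation}\label{eq:hyp}
\|J\Pi_t\|_F^2\le\varepsilon,\quad\|Jb\|^2\le\varepsilon,\quad\|\Pi_ta_j\|\le1 .
\end{equation}
Then, with probability at least $1-2(q+1)(q+p+1)e^{-1/(600\varepsilon)}$, there is a matrix $R$ such that
\[
\im R\subseteq\mathcal Y,\quad JR=J,\quad|a_j^\top Rb|<1\ \text{ for all }j .
\]
\end{proposition}

The idea is to start from $R=J$ and to replace each $\Pi_t$ by $y_ty_t^\top$ in turn. Each replacement disturbs the identity $JR=J$. We repair it using only the other blocks. The linear map that performs the repair then does not depend on $y_t$, so the errors form a martingale.

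\begin{IEEEproof}
\emph{Step 1: the recursion.} Put $H_t:=y_ty_t^\top-\Pi_t$ and $M_t:=I+H_1+\dots+H_t$. The $H_t$ are independent, have mean zero and satisfy $H_t=\Pi_tH_t\Pi_t$. Also $\im M_q\subseteq\mathcal Y$. Starting from $V_0:=J$, define
\begin{align}
N_t&:=(I-\Pi_tV_{t-1}\Pi_t)^{-1},\nonumber\\
V_t&:=V_{t-1}-(I-\Pi_t)V_{t-1}N_tH_tV_{t-1},\label{eq:V}
\end{align}
and $R_t:=M_tV_t$. The recursion will be stopped in Step 2 in a way that ensures that $N_t$ exists.

The matrix $N_t$ commutes with $\Pi_t$, which gives $\Pi_tV_{t-1}N_tH_t=(N_t-I)H_t$. Furthermore, $M_t(I-\Pi_t)=M_{t-1}-\Pi_t$. Multiplying \eqref{eq:V} by $M_t$, we obtain
\begin{align}
R_t&=R_{t-1}+H_tV_{t-1}-(R_{t-1}-\Pi_tV_{t-1})N_tH_tV_{t-1}\nonumber\\
&=R_{t-1}+(I-R_{t-1})N_tH_tV_{t-1}.\label{eq:R}
\end{align}
Since $R_0=J$, induction shows that $JR_t=J$ for all $t$.

One more sequence is needed to control variances. With $\Pi_{>t}:=\sum_{s>t}\Pi_s$, let $U_0:=J$ and $U_t:=U_{t-1}+\Pi_{>t}(V_t-V_{t-1})$. Then
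\begin{equation}\label{eq:frozen}
\Pi_sU_t=\Pi_sV_{\min(t,\,s-1)},\qquad1\le s\le q .
\end{equation}
In particular $\Pi_{>t}V_{t-1}=\Pi_{>t}U_{t-1}$, so that
\begin{equation}\label{eq:U}
U_t=U_{t-1}-\Pi_{>t}U_{t-1}N_tH_tV_{t-1}.
\end{equation}

\emph{Step 2: stopping.} Let $\mathcal B:=\{\Pi_1,\dots,\Pi_q,b\}$. For $B\in\mathcal B$, $1\le s\le q$ and $1\le j\le p$, we monitor the processes
\begin{equation}\label{eq:proc}
\frac{(U_t-J)B}{\sqrt\varepsilon},\qquad\frac{\Pi_s(V_t-J)B}{\varepsilon},\qquad a_j^\top R_tB .
\end{equation}
There are at most $(q+1)(q+p+1)$ of them, and all start at zero. Let $\tau$ be the first $t$ at which one of them has Frobenius norm at least $1$, and let $\tau:=q$ if there is no such $t$. The event $\{t\le\tau\}$ depends only on $y_1,\dots,y_{t-1}$.

By \eqref{eq:hyp}, $\|JB\|_F\le\sqrt\varepsilon$ and $\|\Pi_sJB\|_F\le\|\Pi_sJ\|_F\|JB\|_F\le\varepsilon$. Hence, for $t\le\tau$ and all $B$, $s$, $j$,
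\begin{equation}\label{eq:good}
\begin{gathered}
\|U_{t-1}B\|_F\le2\sqrt\varepsilon,\qquad\|\Pi_sV_{t-1}B\|_F\le2\varepsilon,\\
\|a_j^\top R_{t-1}B\|_F\le1 .
\end{gathered}
\end{equation}
Taking $s=t$ and $B=\Pi_t$ shows that $N_t$ exists and that $\|N_t\|\le50/49$. The recursion is thus well defined up to time $\tau$.

\emph{Step 3: the increments.} Fix one of the processes \eqref{eq:proc}. By \eqref{eq:U}, \eqref{eq:V} and \eqref{eq:R}, its increment at a time $t\le\tau$ is $C_tH_tD_t$. Here $D_t:=\Pi_tV_{t-1}B$, and $C_t$ is, respectively,
\begin{gather*}
-\varepsilon^{-1/2}\,\Pi_{>t}U_{t-1}\Pi_tN_t,\qquad-\varepsilon^{-1}\Pi_s(I-\Pi_t)V_{t-1}\Pi_tN_t,\\
\text{or}\quad a_j^\top(I-R_{t-1})\Pi_tN_t .
\end{gather*}
Both $C_t$ and $D_t$ depend only on $y_1,\dots,y_{t-1}$, so the process stopped at $\tau$ is a martingale. Note that $\Pi_s(I-\Pi_t)$ equals $\Pi_s$ or $0$. By \eqref{eq:hyp} and by \eqref{eq:good} with the test matrix $\Pi_t$, in all three cases
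\[
\|C_t\|_F\le\alpha:=100/49 .
\]
Next, \eqref{eq:frozen} gives $D_t=\Pi_tU_{\tau-1}B$ for all $t\le\tau$. Consequently,
\begin{equation}\label{eq:D}
\|D_t\|_F\le2\varepsilon,\qquad\sum_{t\le\tau}\|D_t\|_F^2\le\|U_{\tau-1}B\|_F^2\le4\varepsilon .
\end{equation}

\emph{Step 4: concentration.} For a fixed matrix $C$ and an integer $r\ge1$, Minkowski's inequality applied to the sum of squares $\|Cy_t\|^2$ gives
\[
\E\|Cy_t\|^{2r}\le(2r-1)!!\,\|C\|_F^{2r}\le2^{r-1}r!\,\|C\|_F^{2r}.
\]
We have $\|Cy_ty_t^\top D\|_F=\|Cy_t\|\,\|D^\top y_t\|$, and centering costs at most a factor $2^r$ in the $r$-th moment. By the Cauchy--Schwarz inequality,
\[
\E_{t-1}\|C_tH_tD_t\|_F^r\le\frac{r!}2\big(4\alpha\|D_t\|_F\big)^r .
\]
In view of \eqref{eq:D}, the stopped martingale satisfies \eqref{eq:mom} with $\sigma^2=64\alpha^2\varepsilon\le267\varepsilon$ and $\Gamma=8\alpha\varepsilon\le17\varepsilon$. By \eqref{eq:bern}, it reaches norm $1$ with probability at most $2e^{-1/(600\varepsilon)}$.

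By the union bound, with the stated probability none of the stopped martingales reaches norm $1$. Then $\tau=q$, and $R:=R_q$ has the three required properties.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $\Lambda$ be the set of eigenvalues of multiplicity greater than $k$. By \eqref{eq:imP}, almost surely $\im\Pi_\lambda\subseteq\im P$ for all $\lambda\notin\Lambda$. In particular $\phi\in\im P$. If $\Lambda$ is empty, then $P$ is nonsingular and Proposition \ref{prop:lyap} applies. Otherwise put $\rho:=\rho_k(X)>0$ and $\varepsilon:=(d+1)\rho/k$. We may assume $\varepsilon\le1/100$, since \eqref{eq:prob} is negative otherwise.

Number the nodes so that $|\Omega_i|\le d+1$ for all $i$. Fix $\Omega=\Omega_i$, and let $J_\Omega$ be the coordinate projector onto $\Omega$. We apply Proposition \ref{prop:interp} in $\R^n\otimes\R^k$, with $g:=\sum_lx_0^l\otimes e_l$ and with $\Pi_1,\dots,\Pi_q$ equal to the projectors
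\[
\Pi_\lambda\otimes e_le_l^\top,\qquad\lambda\in\Lambda,\ 1\le l\le k .
\]
Their number is $q=k|\Lambda|\le kn/(k+1)<n$. Define the isometry $\Theta x:=x\otimes\one/\sqrt k$. Then $\Theta^\top\mathcal Y=\im P$ almost surely. Choose
\[
J:=\Theta J_\Omega\Theta^\top,\quad b:=\sqrt{\frac\rho k}\,\Theta\phi,\quad a_j:=\sqrt{\frac k\rho}\,\frac{\Theta e_j}{\phi_j}\quad(j\notin\Omega).
\]
Clearly $Ja_j=0$. Since $\phi_j\le1$, definition \eqref{eq:rho} yields $\|Jb\|^2\le\varepsilon$ and
\begin{align*}
\|J(\Pi_\lambda\otimes e_le_l^\top)\|_F^2&=\tr(J_\Omega\Pi_\lambda)/k\le\varepsilon,\\
\|(\Pi_\lambda\otimes e_le_l^\top)a_j\|^2&=(\Pi_\lambda)_{jj}/(\rho\phi_j^2)\le1 .
\end{align*}
Thus \eqref{eq:hyp} holds, with $p<n$. Outside an event of probability at most $4n^2e^{-1/(600\varepsilon)}$ we obtain a matrix $R$, and $\bar R:=\Theta^\top R\Theta$ satisfies
\[
\im\bar R\subseteq\im P,\quad J_\Omega\bar R=J_\Omega,\quad|(\bar R\phi)_j|<\phi_j\ \ (j\notin\Omega).
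\]
The first two properties give condition (i) of Proposition \ref{prop:peel}, and $h:=\phi-\bar R\phi$ gives condition (ii). A union bound over the $n$ nodes completes the proof.
\end{IEEEproof}

\begin{remark}
If $d$ bounds the maximum degree, we may take $\Omega_i$ to be node $i$ with all its neighbors. Proposition \ref{prop:peel} then makes no use of symmetry. Hence, with probability at least \eqref{eq:prob}, no other directed network with nonnegative weights generates the same trajectories either.
\end{remark}

\subsection{Other initial distributions}
The numerical example in \cite{WTC} draws the entries of $x_0$ from an interval. Such initial states are covered by a more standard argument, at the price of a second factor $d+1$.

\begin{proposition}\label{prop:subg}
Let $G$ and $X$ be as in Theorem \ref{thm:main}, let $k=1$, and let $x_0=\beta\phi+\gamma\xi$ with constants $\beta\in\R$ and $\gamma>0$. Suppose that the entries of $\xi$ are independent and have densities, mean $0$, variance $1$ and subgaussian norm at most $\kappa$. Then $X$ is the only solution of \eqref{eq:cle} with probability at least
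\[
1-2n^2\exp\big(-c/((d+1)^2\rho_1(X))\big),
\]
where $c>0$ depends only on $\kappa$.
\end{proposition}
\begin{IEEEproof}
Let $\Lambda$ be the set of repeated eigenvalues, which we may assume nonempty, and put $\rho:=\rho_1(X)$ and
\[
M:=\sum_{\lambda\notin\Lambda}\Pi_\lambda+\sum_{\lambda\in\Lambda}\Pi_\lambda\xi\xi^\top\Pi_\lambda .
\]
Then $\E M=I$, and almost surely $\im M\subseteq\im P$ and $\phi\in\im P$. The random part of $M_{ij}$ is $\xi^\top A\xi$ with $A=\sum_{\lambda\in\Lambda}\Pi_\lambda e_ie_j^\top\Pi_\lambda$. This matrix satisfies $\|A\|_F^2\le\rho\phi_j^2$ and $\|A\|\le\rho\phi_j$. The Hanson--Wright inequality \cite[Thm.~1.1]{RV} bounds $\Pr(|\xi^\top A\xi-\tr A|>u)$ by
\[
2\exp\big(-c_\kappa\min\{u^2/\|A\|_F^2,\ u/\|A\|\}\big).
\]
Hence, with the stated probability, $|(M-I)_{ij}|\le\phi_j/(3(d+1))$ for all $i,j$.

Now let $|\Omega|\le d+1$. The absolute row sums of $M_{\Omega\Omega}-I$ are at most $1/3$. So $M_{\Omega\Omega}$ is invertible, which gives (i), and the entries of $z:=M_{\Omega\Omega}^{-1}\phi_\Omega$ are at most $3/2$ in modulus. The vector $\sum_{i\in\Omega}z_iMe_i$ equals $\phi$ on $\Omega$ and has modulus at most $\phi_j/2$ at each $j\notin\Omega$. Subtracting it from $\phi$ gives (ii).
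\end{IEEEproof}

\section{Main results: optimality of the condition}\label{sec:lower}
We now show that the dependence of Theorem \ref{thm:main} on $k$, $d$, $\rho$ and $n$ is correct up to a constant factor. This is so even if the network is known to be a consensus network.

\begin{theorem}\label{thm:lower}
There is an absolute constant $n_0$ with the following property. Let $d\ge3$, $k\ge1$ and $n\ge\max(n_0,d^4)$ be integers, let $0<\rho\le1$, and suppose that
\[
k\le\frac{\rho\,d\log n}{1000}.
\]
Then there is a connected consensus network $X$ with between $n/2$ and $n$ nodes, degeneracy at most $d$ and $\rho_1(X)\le\rho$, for which $k$ independent standard Gaussian initial states make the problem solvable in $-\mathcal L$ with probability at most $1/4$.
\end{theorem}

The examples are layered networks. Let $F_{a,m}$ have a set $A$ of $a$ \emph{hubs} and $m$ pairs of further nodes $u_i,u_i'$. Each hub is joined to all $2m$ further nodes by edges of weight $1$, and $u_i$ is joined to $u_i'$ by an edge of weight $m$. There are no other edges. Listing the hubs last shows that the degeneracy is at most $a+1$.

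\begin{proposition}\label{prop:fail}
Let $1\le a\le m$ and $k\ell\le\sqrt m$. For the $\ell$-layer network over $F_{a,m}$ and $k$ independent standard Gaussian initial states, the problem is solvable in $-\mathcal L$ with probability at most
\[
\frac{16k\ell}{a\log m}+\eta_m ,
\]
where $\eta_m$ depends only on $m$ and tends to $0$ as $m\to\infty$.
\end{proposition}
\begin{IEEEproof}
Write $F=F_{a,m}$ and define
\[
f_i^\pm:=\frac{e_{u_i}\pm e_{u_i'}}2,\quad\bar f:=\frac1m\sum_if_i^+,\quad z:=\frac{\one_A}a-\bar f .
\]
Direct computation gives
\begin{gather*}
L_Fz=(a+2m)z,\qquad L_Ff_i^-=(a+2m)f_i^-,\\
L_F(f_i^+-\bar f)=a(f_i^+-\bar f).
\end{gather*}
Let $K:=k\ell$, and let $Y$ be the matrix whose $K$ columns are the layers of the initial states. Its entries are independent standard Gaussians. Put
\[
\xi_i:=\sqrt2\col(Y^\top f_i^-,Y^\top f_i^+),\quad\zeta:=\sqrt2\col(Y^\top z,Y^\top\bar f).
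\]
The vectors $f_i^\pm$ are mutually orthogonal with squared norm $1/2$. Hence $\xi_1,\dots,\xi_m$ are independent standard Gaussian vectors in $\R^{2K}$. Also $\E\|\zeta\|^2=2K(1/a+1/m)\le4K/a$.

We first show that the problem is not solvable if $\zeta=\sum_ip_i\xi_i$ with $p_i\ge0$ and $\sum_ip_i=1$. Consider
\[
w:=\frac{\one_A}a-\sum_ip_ie_{u_i}=\Big(z-\sum_ip_if_i^-\Big)-\sum_ip_i(f_i^+-\bar f).
\]
Each of the two terms on the right lies in an eigenspace of $L_F$ and is annihilated by $Y^\top$. Therefore $w^\top e^{-L_Ft}Y=0$ for all $t$. Since $e^{Xt}=e^{-L_Ft}\otimes e^{-L_\ell t}$, the vector $v:=w\otimes e_1$ is orthogonal to all measured trajectories. So $\bar X:=X+\frac12vv^\top\ne X$ generates them too. We have $\bar X\one=0$, because $v^\top\one=0$. Moreover, $v_iv_j<0$ only for a hub and a further node of the first layer, and there $X_{ij}=1$ and $|v_iv_j|\le1$. Thus $\bar X$ is a negated Laplacian.

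It remains to bound the probability that $\zeta$ lies outside the convex hull of the $\xi_i$. We use a net argument for a simple case of Gluskin's theorem \cite{Gluskin} that Gaussian polytopes contain a large ball. Put $r:=\frac12\sqrt{\log m}$. By Markov's inequality,
\[
\Pr(\|\zeta\|>r)\le\frac{16K}{a\log m},\qquad\Pr\big(\max_i\|\xi_i\|>m\big)\le\frac{2K}m .
\]
Suppose that neither event occurs and that $\zeta$ is outside the hull. By separation, some unit vector $\theta$ satisfies $\theta^\top\xi_i\le r$ for all $i$. Fix a $(1/m)$-net of the unit sphere with at most $(3m)^{2K}$ points. Some point $\theta'$ of the net then satisfies $\theta'^\top\xi_i\le r+1$ for all $i$. A standard Gaussian exceeds $r+1$ with probability at least $(2\pi)^{-1/2}e^{-(r+2)^2/2}$, which is at least $m^{-1/4}$ for large $m$. So such a net point exists with probability at most $(3m)^{2K}\exp(-m^{3/4})$. For large $m$ we may therefore take
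\[
\eta_m=2m^{-1/2}+\exp\big(2\sqrt m\log(3m)-m^{3/4}\big),
\]
and for the remaining $m$ we take $\eta_m=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Take $a:=d-2$, $\ell:=\lceil2/\rho\rceil$ and $m:=\lfloor(n/\ell-a)/2\rfloor$. Then $d/3\le a\le n^{1/4}$ and $\ell\le3/\rho$, so that
\[
\ell\le k\ell\le\frac{3d\log n}{1000}\le n^{1/4}\log n .
\]
If $n_0$ is large enough, it follows that $m\ge n^{2/3}$, $a\le m$ and $k\ell\le\sqrt m$. The $\ell$-layer network over $F_{a,m}$ is connected, and its number of nodes lies in $(n-2\ell,n]\subseteq[n/2,n]$. By Proposition \ref{prop:layer}, it has degeneracy at most $d$ and $\rho_1(X)\le2/\ell\le\rho$. By Proposition \ref{prop:fail}, the probability of solvability is at most $0.216+\eta_m$. This is at most $1/4$ for large $n_0$.
\end{IEEEproof}

Since $\rho_k\le\rho_1$, the two theorems together settle the worst case of Problem \ref{problem} for consensus networks.

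\begin{corollary}\label{cor:sharp}
Let $d\ge3$, $n\ge\max(n_0,d^4)$ and $0<\rho\le1$. Consider all connected consensus networks with at most $n$ nodes, degeneracy at most $d$ and $\rho_1(X)\le\rho$. Let $k^*$ be the least number of independent standard Gaussian initial states for which each of them is solvable in $-\mathcal L$ with probability at least $1/2$. Then
\[
\frac{\rho\,d\log n}{1000}<k^*\le\big\lceil600\,\rho\,(d+1)\log(8n^3)\big\rceil .
\]
\end{corollary}

\begin{remark}
The lower bound concerns random initial states. If these can be designed, then $2d+2$ trajectories suffice for every connected consensus network, by the classical moment curve argument \cite{DT}. Indeed, for $(x_0^l)_j=j^l$ the space $\im P$ contains all polynomials in $j$ of degree at most $2d+2$, and Proposition \ref{prop:peel} applies with $h_j=\prod_{s\in\Omega_i}(j-s)^2$. That argument says nothing about a single trajectory.
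\end{remark}

\section{The network reconstruction algorithm}\label{sec:alg}
The quantities $d$, $\phi$ and $\rho_k$ enter only the analysis. The following procedure uses $P$ and $Q$ alone. It solves the constrained Lyapunov equation, as proposed in \cite{WTC}, and adds a standard test for uniqueness in linear programming.

\smallskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Find a solution $\hat S$ of \eqref{eq:cle}. Let $\mathcal Z$ be the set of pairs $i\ne j$ with $\hat S_{ij}=0$.
\item Check that the maximum of $\sum_{(i,j)\in\mathcal Z}S_{ij}$ subject to \eqref{eq:cle} is zero.
\item Check that $D=0$ is the only symmetric matrix that vanishes on $\mathcal Z$ and satisfies $DP=0$.
\item If both checks succeed, return $\hat S$. Otherwise report that the data are inconclusive.
\end{enumerate}

\begin{proposition}
Let $X\in\im\Qp$. Algorithm 1 returns a matrix if and only if the problem is solvable in $\Qp$, and this matrix is then $X$. Under the hypotheses of Theorem \ref{thm:main}, this happens with probability at least \eqref{eq:prob}.
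\end{proposition}
\begin{IEEEproof}
If the first check fails, \eqref{eq:cle} has a second solution. If the second fails for some $D\neq0$, then $\hat S+\epsilon D$ is a second solution for small $\epsilon>0$. If both succeed, then for any solution $S$ the matrix $S-\hat S$ vanishes on $\mathcal Z$ and annihilates $P$, so $S=\hat S$. Since $X$ is a solution, the claim follows from Proposition \ref{prop:lyap}.
\end{IEEEproof}

\section{Illustrative examples}\label{sec:ex}
In each example we use one trajectory with a standard Gaussian initial state.

\emph{Layered networks and grids.} Let $F$ be any connected graph with positive weights and degeneracy at most $d_F$. By Proposition \ref{prop:layer} and Theorem \ref{thm:main}, the $\ell$-layer network over $F$ is reconstructed with probability at least
\[
1-4n^3\exp\big(-\ell/(1200(d_F+2))\big),
\]
whatever the spectrum of $F$. For the $\ell\times\ell$ grid with unit weights, this is $1-4\ell^6e^{-\ell/3600}$, which tends to $1$. On the other hand, $\theta_p+\theta_{\ell-p}=4$ for $1\le p<\ell$, so the grid has an eigenvalue of multiplicity at least $\ell-1$. Without the sign constraints, at least $\sqrt n-1$ trajectories are needed.

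\emph{Vertex-transitive networks.} Suppose that $G$ is connected and that $X\in\Qp(G)$ is invariant under a transitive group of node permutations. Then $\phi=\one$ and $(\Pi_\lambda)_{ii}=\rank\Pi_\lambda/n$. Reconstruction succeeds with probability at least $1-\delta$ if no multiplicity exceeds
\[
\frac{n}{600(d+1)\log(4n^3/\delta)} .
\]
This applies to consensus and adjacency dynamics alike.

\emph{A Gramian of logarithmic rank.} The Laplacian of $F_{1,m}$ has only the eigenvalues $0$, $1$ and $2m+1$. For its $\ell$-layer network, \eqref{eq:imP} gives $\rank P\le3\ell$. With $\ell=\lceil10^5\log m\rceil$, reconstruction succeeds with probability tending to $1$ as $m\to\infty$. The trajectory then spans only $O(\log n)$ of the $n$ dimensions that observability requires. With $\ell=\lfloor(\log m)/100\rfloor$, Proposition \ref{prop:fail} bounds the probability of success by $0.16+o(1)$. The same family thus shows both sides of the threshold.

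\section{Conclusions}\label{sec:concl}
For connected networks with nonnegative weights, the constrained Lyapunov equation can have a unique solution when the data are far from exciting all modes. With Gaussian initial states, $O(1+\rho d\log n)$ trajectories suffice, and for $d\ge3$ and large $n\ge d^4$ this order cannot be improved in the worst case.

The condition is sufficient, but it need not be necessary for an individual network. The examples for the lower bound contain nodes of large degree, and we do not know whether the logarithm is needed when the maximum degree is bounded. The constants have not been optimized, so the guarantees are informative only for large networks. Finally, all results assume exact measurements, and the effect of noise remains to be studied.

\end{document}
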